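# Gradient Averaging over Unreliable Networks: The Price of Never Sending a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When no message is lost, averaging gradients and averaging models are two implementations of the same algorithm. Yu et al. (2018) proved that model averaging keeps the rate $O(1/\sqrt{nT})$ when every message between $n$ workers and the parameter servers is dropped with probability $p$. They also observed that gradient averaging degrades in experiments. We ask: *is this the fault of one implementation, or does every method that communicates only gradients have to be slower?* We prove that every such method is slower, and we determine by how much. For smooth nonconvex objectives with arbitrarily small data heterogeneity and large $T$, the optimal dimension-free rate for the squared gradient norm is
$$
\Theta\Big(\big(pL^2\Delta^2\sigma^2/(nT)\big)^{1/3}\Big).
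$$
Here $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. Thus any positive drop rate raises the cost of an $\epsilon$-stationary point from $\epsilon^{-4}$ to $\epsilon^{-6}$ rounds. The lower bound allows arbitrary local optimizers and unlimited memory. It holds even if the workers pool all their information reliably after the last round. The upper bound is attained by skipping lost updates.

## 1 Introduction

In the usual form of data-parallel training, each worker keeps a replica of the model. It submits a stochastic gradient to an averaging operation and passes the result to a local optimizer. The replicas are never compared. They agree only because they start at the same point and receive the same messages.

Yu et al. (2018) studied training when messages can be lost. Their RPS algorithm averages models instead of gradients, and it converges at the same asymptotic rate as over a reliable network. In their experiments, gradient averaging already suffers at a $1\%$ drop rate, which they attribute to accumulating errors.

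This leaves many possible repairs. A worker could replace a lost message by its own gradient or by an earlier message. It could add control variates, change the optimizer, or average the replicas once at the end. The workers could even choose their query points so that later gradients carry information about lost ones.

We show that none of these repairs restores the rate. Our results are the following.

1. **A lower bound.** Every protocol that sends only fresh stochastic gradients has worst-case error $\Omega((p/(nT))^{1/3})$ for large $T$. This is the main result.
2. **A matching algorithm.** Skipping lost updates attains this error, with a learning rate of order $T^{-2/3}$.
3. **The direct analogue of RPS solves another problem.** If a worker falls back on its own gradient, it approaches stationarity for its own local loss, however small $p>0$ is.

The exponent has a simple explanation. Following gradients of size $\epsilon$ through a gap $\Delta$ requires learning rates that sum to about $\Delta/\epsilon^2$. Each missed message contains noise of variance $\sigma^2/n$, so the replicas drift apart by about $(\Delta/\epsilon^2)\,\sigma\sqrt{p/(nT)}$. Keeping this below $\epsilon/L$ requires $T\gtrsim pL^2\Delta^2\sigma^2/(n\epsilon^6)$.

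The difficulty is that later gradients depend on earlier noise and can cancel it. This is exactly what happens in SGD over a reliable network. Our key lemma shows that a weak gradient signal cannot cancel the noise for a receiver whose losses are unknown to the senders.

**Organization** Section 2 reviews earlier work, and Section 3 defines the network and the class of protocols. Section 4 gives the algorithm. Section 5 states the guarantees and their scope, and Section 6 concludes. All proofs are in the supplemental materials.

## 2 Related Work

**Learning over unreliable networks** Our network model and assumptions follow Yu et al. (2018). Ye et al. (2021) treat decentralized SGD over lossy links. Xiang et al. (2024) treat federated learning with unknown, time-varying link probabilities. Both exchange models.

Weintraub et al. (2025) send gradients to the owner of each block, but broadcast parameters back. They prove that this keeps the drift between replicas bounded, and contrast it informally with the drift caused by missed gradient updates. Loss-tolerant transport has also been developed for training systems (Wang et al., 2024). These works analyze or evaluate particular methods. We know of no earlier lower bound separating gradient communication from model communication.

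**Lower bounds for stochastic optimization** The optimal cost of an $\epsilon$-stationary point is of order $\epsilon^{-4}$ for one machine (Arjevani et al., 2023) and for reliable networks (Lu and De Sa, 2021). We borrow two devices from this literature. One is hiding an instance by a random rotation (Woodworth and Srebro, 2016; Carmon et al., 2020). The other is splitting it between two groups of workers (Arjevani and Shamir, 2015). Our instance has only two stages, and its hardness comes from the erasures.

**Reproducibility and row sampling** Ahn et al. (2022) prove trade-offs between accuracy and the distance between two independent runs of a first-order method. The calculation in Section 1 is similar in spirit. Our replicas, however, interact in every round and may try to correct each other. The key lemma uses the matrix Chernoff inequality (Tropp, 2012) after a diagonal rescaling. Reweighting a matrix so that uniform row sampling works is a familiar idea; see Cohen et al. (2015).

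## 3 Problem Setup

There are $n\ge2$ workers, and the objective is
$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi).
$$
Worker $i$ accesses $f_i$ through stochastic gradients. The coordinates are divided into a fixed number of equal blocks. Each block has a parameter server, separate from the workers.

**Unreliable network connection** Every message between a worker and a server is dropped independently with probability $p\in(0,1/2]$. Round $t=1,\dots,T$ has three steps.

1. **Query.** Worker $i$ chooses a point $x_t^{(i)}$ and obtains $g_t^{(i)}=\nabla F_i(x_t^{(i)};\xi_t^{(i)})$ from a fresh independent sample.
2. **Reduce-Scatter.** Every worker sends block $g_t^{(i,j)}$ to server $j$. Let $S_t^{(j)}$ be the set of workers whose messages arrive. The server computes their average $\tilde g_t^{(j)}$, which is zero if $S_t^{(j)}$ is empty.
3. **All-Gather.** Server $j$ sends $\tilde g_t^{(j)}$ to every worker. We write $B_t^{(i,j)}=1$ if worker $i$ receives it, and $B_t^{(i,j)}=0$ otherwise.

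**Gradient-only protocols** A *gradient-only protocol* specifies the query points and an output $\hat x$, in every dimension.

- The point $x_t^{(i)}$ may be any measurable function of worker $i$'s history. This history consists of its earlier gradients, its reception indicators, the messages it received, all earlier sets $S_s^{(j)}$, and a shared random seed.
- The output may be any measurable function of the histories of *all* workers and servers.
- The protocol is *dimension-free*: there is a finite $K$ such that every query and the output have second moment at most $K^2$, on every problem satisfying Assumption 1 below. The constant $K$ may depend on $T$ and on every parameter except the dimension.

No linear-span restriction is imposed.

**Definitions and notations** We use:

- $\|\cdot\|$ and $\|\cdot\|_1$ for the $\ell_2$ and $\ell_1$ norms;
- $\lesssim$, $\gtrsim$ and $\asymp$ for relations up to universal constants;
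- $\rho=(1-p)(1-p^n)\ge3/8$ for the probability that a worker receives a nonempty average of a given block.

## 4 Algorithm

### 4.1 Skip-SGD

The algorithm treats a lost block as zero and rescales the update to make it unbiased. We claim no novelty for the rule itself.

> **Algorithm 1 (Skip-SGD)**
>
> **Input:** learning rate $\gamma$, number of rounds $T$, and $x_1^{(i)}=0$ for all $i$.
>
> For $t=1,\dots,T$, run the three steps of Section 3, and set
> $$x_{t+1}^{(i,j)}=x_t^{(i,j)}-\frac{\gamma}{\rho}\,B_t^{(i,j)}\,\tilde g_t^{(j)}\qquad\text{for all }i,j.$$
> **Output:** a uniformly random one of $x_1^{(i)},\dots,x_T^{(i)}$, for any fixed worker $i$.

### 4.2 Skip-SGD From a Global Viewpoint

Let $\bar x_t$ be the average replica, and let $\bar B_t^{(j)}$ be the average of the $B_t^{(i,j)}$ over $i$. Then
$$
x_{t+1}^{(i,j)}-\bar x_{t+1}^{(j)}=x_t^{(i,j)}-\bar x_t^{(j)}-\frac\gamma\rho\big(B_t^{(i,j)}-\bar B_t^{(j)}\big)\tilde g_t^{(j)}. \tag{1}
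$$
So the disagreement is a martingale, whereas under model averaging it contracts in every round. The learning rate must keep it small over the whole run.

## 5 Theoretical Guarantees and Discussion

**Assumption 1.** For positive constants $L,\sigma,\zeta,\Delta$:

1. **Lipschitzian gradient:** every $\nabla f_i$ is $L$-Lipschitz.
2. **Bounded variance:** the stochastic gradients are unbiased, and for all $x$ and $i$,
$$
\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \frac1n\sum_{k=1}^n\|\nabla f_k(x)-\nabla f(x)\|^2\le\zeta^2.
$$
3. **Bounded gap:** $f(0)-\inf f\le\Delta$.

Write
$$
\nu^2=\frac{\sigma^2+p\zeta^2}{n},\qquad \mathcal R_T=\Big(\frac{pL^2\Delta^2\sigma^2}{nT}\Big)^{1/3}.
$$

**Theorem 1 (Convergence of Algorithm 1).** *Under Assumption 1, if $L\gamma+pL^2\gamma^2T\le1/64$, then every worker $i$ satisfies*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t^{(i)})\|^2\le\frac{4\Delta}{\gamma T}+1024\,(L\gamma+pL^2\gamma^2T)\,\nu^2 .
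$$

**Corollary 2.** *With*
$$
\gamma=\min\Big\{\frac1{128L},\ \frac1{12L\sqrt{pT}},\ \Big(\frac{\Delta}{L\nu^2T}\Big)^{1/2},\ \Big(\frac{\Delta}{pL^2\nu^2T^2}\Big)^{1/3}\Big\},
$$
*the output of Algorithm 1 satisfies*
$$
\mathbb E\|\nabla f(\hat x)\|^2\lesssim\Big(\frac{pL^2\Delta^2\nu^2}{T}\Big)^{1/3}+\nu\sqrt{\frac{L\Delta}{T}}+L\Delta\sqrt{\frac pT}+\frac{L\Delta}{T}.
$$

The main result is that the cube root cannot be removed.

**Theorem 3 (Lower bound for all gradient-only protocols).** *For every $T$-round gradient-only protocol, there is a problem satisfying Assumption 1 on which*
$$
\mathbb E\|\nabla f(\hat x)\|^2\gtrsim\min\Big\{\mathcal R_T,\ \zeta^2,\ \frac{p\sigma^2}{n\log(10nT)},\ L\Delta\Big\}.
$$

**Corollary 4 (Minimax rate).** *Suppose that $p\zeta^2\le\sigma^2$ and*
$$
\mathcal R_T\le\min\Big\{\zeta^2,\ \frac{p\sigma^2}{n\log(10nT)},\ pL\Delta\Big\}, \tag{2}
$$
*which holds for all sufficiently large $T$. Then*
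$$
\inf_{\text{gradient-only protocols}}\ \ \sup_{\text{problems}}\ \mathbb E\|\nabla f(\hat x)\|^2\asymp\Big(\frac{pL^2\Delta^2\sigma^2}{nT}\Big)^{1/3}.
$$

Finally, consider the rule obtained by applying the RPS averaging step to gradients. Worker $i$ starts at zero. On block $j$ it takes an SGD step along $\tilde g_t^{(j)}$ if it receives a nonempty average, and along $g_t^{(i,j)}$ otherwise.

**Proposition 5 (Falling back on the local gradient).** *Suppose that Assumption 1 holds and $\Delta_{\rm loc}=\frac1n\sum_i(f_i(0)-\inf f_i)$ is finite. For $\gamma\le p/L$, this rule satisfies*
$$
\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\mathbb E\|\nabla f_i(x_t^{(i)})\|^2\le\frac{2\Delta_{\rm loc}}{p\gamma T}+\frac{L\gamma\sigma^2}{p}.
$$

The left side contains the *local* losses. With strongly convex $f_i$ and $\gamma\propto T^{-1/2}$, each worker's time-averaged iterate therefore tends to the minimizer of its own loss.

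Several comments are in order.

- (**Comparison with model averaging**) On the same network and with messages of the same size, RPS has error $O(\nu\sqrt{L\Delta/T})$ for large $T$. This is the result of Yu et al. (2018), and Section D.2 verifies it for separate servers. For small $\epsilon$ and $p\zeta^2\le\sigma^2$, model averaging reaches $\mathbb E\|\nabla f\|^2\le\epsilon^2$ in $O(L\Delta\sigma^2/(n\epsilon^4))$ rounds. The best gradient-only protocol needs $\Theta(pL^2\Delta^2\sigma^2/(n\epsilon^6))$ rounds, which is larger by the factor $pL\Delta/\epsilon^2$.

- (**Linear speedup**) The optimal rate depends on $n$ and $T$ only through $nT$. Linear speedup survives, but adding workers does not reduce the factor above.

- (**Small heterogeneity suffices**) In Corollary 4, $\zeta$ affects only the time at which the rate sets in. Some heterogeneity is necessary, because for $\zeta=0$ a worker can run SGD alone and obtain $O(T^{-1/2})$.

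- (**Convex losses**) Nonconvexity is used only to defeat the final pooling of information. If a prescribed worker must produce the output from its own history, Theorem 3 holds with convex $f_i$. See the end of Section C.2.

- (**Scope**) Acknowledgements, retransmissions, erasure codes and running sums of gradients are outside the class. Theorem 3 says that something beyond fresh gradients must be sent. Its proof uses only the All-Gather losses. It also applies when each server is permanently hosted by a worker that never loses its own messages. It does not cover hosts that are redrawn in every round, as in Algorithm 1 of Yu et al. (2018). The hard instance is high-dimensional, as is usual for dimension-free lower bounds.

## 6 Conclusion

Over an unreliable network, the choice between sending models and sending gradients changes the exponent of the convergence rate. Gradient-only training can converge, but its optimal rate is $T^{-1/3}$, and neither local computation nor a final exchange improves it. We leave open the optimal dependence on $n$ and $p$ when $\zeta=0$. We also leave open the exact trade-off when a limited number of model exchanges is allowed during training.

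# Supplemental Materials

## A Notations

For a family $u=(u^{(1)},\dots,u^{(n)})$ of vectors, let
$$
\bar u=\frac1n\sum_iu^{(i)},\qquad \mathcal V(u)=\frac1n\sum_i\|u^{(i)}-\bar u\|^2 .
$$
The vector $\tilde g_t$ is the concatenation of the blocks $\tilde g_t^{(j)}$. We write $h_t=\frac1n\sum_i\nabla f_i(x_t^{(i)})$, and $\mathbb E_t$ for expectation given the history before round $t$.

Assumption 1 gives
$$
\mathbb E_t\|\bar g_t\|^2\le\|h_t\|^2+\frac{\sigma^2}n,\qquad
\mathbb E_t\mathcal V(g_t)\le\sigma^2+2\zeta^2+2L^2\mathcal V(x_t),\qquad
\|h_t-\nabla f(\bar x_t)\|^2\le L^2\mathcal V(x_t). \tag{3}
$$
For the middle inequality, bound $\mathcal V(g_t)$ by the mean squared distance of the $g_t^{(i)}$ from $\nabla f(\bar x_t)$.

## B Proof of Theorem 1 and Corollary 2

**Proof of Theorem 1.** Put $\kappa=8(L\gamma+pL^2\gamma^2T)\le1/8$, and define
$$
\mathcal G=\sum_{t=1}^T\mathbb E\|\nabla f(\bar x_t)\|^2,\qquad
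\mathcal H=\sum_{t=1}^T\mathbb E\|h_t\|^2,\qquad
\Sigma=\sum_{t=1}^T\mathbb E\|\tilde g_t\|^2 .
$$
These sums are finite because the gradients are Lipschitz.

The martingale increments in (1) are orthogonal. Also $\mathbb E(B_t^{(i,j)}-\bar B_t^{(j)})^2\le p$ and $\rho^{-2}\le8$. Hence, for every $i$ and $t\le T$,
$$
\mathbb E\|x_t^{(i)}-\bar x_t\|^2\le8p\gamma^2\Sigma\le\frac{\kappa\Sigma}{L^2T}. \tag{4}
$$
By Lemma 9 in Section D and (3),
$$
\mathbb E_t\|\tilde g_t\|^2\le\|h_t\|^2+16\nu^2+4L^2\mathcal V(x_t).
$$
Summing and using (4) gives $\Sigma\le\mathcal H+16\nu^2T+4\kappa\Sigma$. Therefore
$$
\Sigma\le2\mathcal H+32\nu^2T,\qquad \kappa\Sigma\le\tfrac14\mathcal H+32\kappa\nu^2T. \tag{5}
$$

Lemma 9 also gives $\mathbb E_t[\bar x_{t+1}-\bar x_t]=-\gamma h_t$, and we have $\|\bar x_{t+1}-\bar x_t\|^2\le8\gamma^2\|\tilde g_t\|^2$. Smoothness and (3) yield
$$
\mathbb E_tf(\bar x_{t+1})\le f(\bar x_t)-\frac\gamma2\big(\|\nabla f(\bar x_t)\|^2+\|h_t\|^2\big)+\frac{\gamma L^2}2\mathcal V(x_t)+4L\gamma^2\,\mathbb E_t\|\tilde g_t\|^2 .
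$$
Summing and using the first inequality of (4) gives $\mathcal G+\mathcal H\le2\Delta/\gamma+\kappa\Sigma$. By (5),
$$
\mathcal G+\tfrac34\mathcal H\le\frac{2\Delta}\gamma+32\kappa\nu^2T. \tag{6}
$$
Finally, (4), (5) and (6) imply
$$
\sum_{t=1}^T\mathbb E\|\nabla f(x_t^{(i)})\|^2\le2\mathcal G+2\kappa\Sigma\le\frac{4\Delta}\gamma+128\kappa\nu^2T .\qquad\blacksquare
$$

We also have $\mathbb E\|x_t^{(i)}\|^2\le8\gamma^2T\Sigma$. By (5) and (6), this is bounded independently of the dimension. So Algorithm 1 belongs to the class of Section 3.

**Proof of Corollary 2.** The first two entries in the definition of $\gamma$ give $L\gamma+pL^2\gamma^2T\le1/128+1/144\le1/64$. In Theorem 1, bound $1/\gamma$ by the sum of the reciprocals of the four entries. Bound $L\gamma\nu^2$ using the third entry, and $pL^2\gamma^2T\nu^2$ using the fourth. $\blacksquare$

## C Proof of Theorem 3 and Corollary 4

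The proof rests on the next lemma. In its application, $a$ lists the coefficients with which a worker combines the messages. The identity matrix represents the fresh noise in those messages, and $M$ represents the true gradients, which may try to cancel the noise.

**Lemma 6.** *Let $M$ be a fixed real $T\times T$ matrix whose columns have norm at most $\eta>0$. Let $E$ contain each index in $\{1,\dots,T\}$ independently with probability $p$. With probability at least $1-T\exp(-p/(128\eta^2))$, every $a\in\mathbb R^T$ that vanishes on $E$ satisfies*
$$
\|a+Ma\|\ge\frac16\sqrt{\frac pT}\,\|a\|_1 .
$$

We prove this first, and then construct the instance.

### C.1 Proof of Lemma 6

We use the following case of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $X_k$ are finitely many independent $T\times T$ matrices with $0\preceq X_k\preceq bI$ and $\sum_k\mathbb EX_k=I$, then $\sum_kX_k\succeq I/2$ with probability at least $1-Te^{-1/(8b)}$.

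The rows of $M$ may be long, so we first rescale. Let $A_{ks}=M_{ks}^2$. The column sums of $A$ are at most $\eta^2$. Hence the series
$$
\omega=\sum_{l\ge0}(2\eta^2)^{-l}A^l\mathbf 1
$$
converges, and
$$
\omega_k\ge1,\qquad \sum_k\omega_k\le2T,\qquad (A\omega)_k\le2\eta^2\omega_k .
$$
Put $D=\operatorname{diag}(\sqrt{\omega_k})$ and $N=D^{-1}MD$. Write $N_k$ for the $k$th row of $N$, viewed as a column vector. Then $\|N_k\|^2=(A\omega)_k/\omega_k\le2\eta^2$.

Let $C=p(N^\top N+I/8)$. The matrices
$$
\mathbf 1_{\{k\in E\}}\,C^{-1/2}N_kN_k^\top C^{-1/2},\qquad k=1,\dots,T,
$$
are independent and have norm at most $16\eta^2/p$. Add to this family the deterministic matrix $\frac p8C^{-1}$, divided into enough equal pieces to obey the same norm bound. The expectations then sum to $I$. So, with the probability claimed in the lemma,
$$
\sum_{k\in E}(Nu)_k^2\ge\frac p2\|Nu\|^2-\frac p{16}\|u\|^2\qquad\text{for all }u\in\mathbb R^T. \tag{7}
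$$

Let $a$ vanish on $E$. Then $u=D^{-1}a$ also vanishes on $E$. If $\|Nu\|\le\|u\|/2$, then $\|u+Nu\|\ge\|u\|/2$. Otherwise, (7) gives
$$
\|u+Nu\|^2\ge\sum_{k\in E}(Nu)_k^2\ge\frac p{16}\|u\|^2 .
$$
In both cases $\|u+Nu\|\ge\sqrt p\,\|u\|/4$. By Cauchy–Schwarz, $\|a\|_1\le\sqrt{2T}\,\|u\|$. Since $D\succeq I$,
$$
\|a+Ma\|=\|D(u+Nu)\|\ge\frac{\sqrt p}{4\sqrt{2T}}\|a\|_1\ge\frac16\sqrt{\frac pT}\,\|a\|_1 .\qquad\blacksquare
$$

### C.2 Proof of Theorem 3

**The instance.** Set $\delta=\sigma\sqrt{p/(nT)}$, and define $G,r,R>0$ by
$$
G^2=\min\Big\{\Big(\frac{L\Delta\delta}{288}\Big)^{2/3},\ \zeta^2,\ \frac{p\sigma^2}{512\,n\log(10nT)},\ \frac{L\Delta}{24}\Big\},\qquad r=\frac GL,\qquad R=\frac{\Delta}{2G}. \tag{8}
$$
Since $(L\Delta\delta)^{2/3}=\mathcal R_T$, it suffices to prove a lower bound of order $G^2$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Choose a universal $c_0\in(0,1]$ such that $(u,s)\mapsto c_0\chi(\|u\|^2)\sin s$ has gradient norm and Hessian operator norm at most $1$, in every dimension.

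Let $m$ be an integer chosen below, and let $w^*=Re_1\in\mathbb R^m$. For $w\in\mathbb R^m$ and $\theta\in\mathbb R$, define
$$
\Phi(w)=G\sqrt{r^2+\|w-w^*\|^2},\qquad
\Psi(w,\theta)=c_0Gr\,\chi\Big(\frac{\|w-w^*\|^2}{r^2}\Big)\sin\frac\theta r .
$$
Both functions are $L$-smooth, and both have gradients of norm at most $G$. The gradient of $\Psi$ is zero wherever $\|w-w^*\|\ge2r$.

The losses depend only on the first block, of dimension $d$, and we identify points with their first blocks. Draw $Q\in\mathbb R^{d\times m}$ and $v\in\mathbb R^d$ so that $[Q,v]$ is a uniformly random orthonormal frame. Divide the workers into two groups.

- The $\lceil n/2\rceil$ *informed* workers have $f_i(x)=\Phi(Q^\top x)$. Their stochastic gradient is $\nabla f_i(x)+Q\xi$, where $\xi\sim\mathcal N(0,\sigma^2I_m/m)$.
- The remaining *silent* workers have $f_i(x)=\Psi(Q^\top x,\langle v,x\rangle)$. Their gradients are exact.

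(If a worker permanently hosts the first server, we make it informed.)

Thus $f=\lambda\Phi+(1-\lambda)\Psi$ with $\lambda\in[1/2,2/3]$. The heterogeneity is at most $G^2\le\zeta^2$, and the gap is at most $GR+Gr\le\Delta$. So Assumption 1 holds for every frame.

Moreover,
$$
|\langle v,x\rangle|\le r/2\quad\Longrightarrow\quad\|\nabla f(x)\|\ge c_0G/10. \tag{9}
$$
To see this, put $w=Q^\top x$ and $\theta=\langle v,x\rangle$. If $\|w-w^*\|\le r$, then $|\partial_\theta f|\ge\frac13c_0G\cos\frac12$. Otherwise,
$$
\|\nabla_wf\|\ge\frac{G}{2\sqrt2}-\frac G2\Big|\sin\frac\theta r\Big|\ge\frac G{10}.
$$

A protocol must therefore discover $v$. This requires a silent worker to query a point with $\|Q^\top x-w^*\|<2r$.

**The muted run.** Couple the real run with a *muted run*. It uses the same frame, seed, samples and drops, but the oracles of the silent workers always return zero. The muted run does not use $v$.

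In the muted run, let $J_t$ be the set of informed workers in $S_t^{(1)}$, and let $k_t=|J_t|$. If $k_t\ge1$, put
$$
b_t=\frac1{\sigma\sqrt{k_t}}\sum_{i\in J_t}\nabla\Phi(Q^\top x_t^{(i)}),\qquad
z_t=\frac1{\sigma\sqrt{k_t}}\sum_{i\in J_t}\xi_t^{(i)} .
$$
If $k_t=0$, put $b_t=0$ and draw a fresh $z_t\sim\mathcal N(0,I_m/m)$. Let $y_t=b_t+z_t$.

Let $\Omega$ consist of the seed and all drop events. For a silent worker $i$, define
$$
E_i=\{t:B_t^{(i,1)}=0\},\qquad V_i=\operatorname{span}\{y_t:t\notin E_i\}.
$$
The construction has three properties.

- **(P1)** The message $\tilde g_t^{(1)}$ is a multiple of $Qy_t$, with a scalar determined by $\Omega$. All other blocks are zero.
- **(P2)** We have $\|b_t\|\le G\sqrt n/\sigma$. Given $\Omega$, $Q$ and all noise before round $t$, the vector $b_t$ is determined and $z_t\sim\mathcal N(0,I_m/m)$.
- **(P3)** For each silent $i$, the set $E_i$ is independent of $(b_t,z_t)_{t\le T}$. Indeed, only worker $i$ observes $E_i$ during the run, and it sends zero whatever it observes.

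By (P2), the $z_t$ are i.i.d. So the Gram matrix of $Z=[e_1,z_1,\dots,z_T]$ tends to the identity in probability as $m\to\infty$. Fix $m>T$ such that the least singular value of $Z$ is at least $1/2$ with probability at least $0.9$. This choice depends only on $T$.

The next lemma shows that the span seen by a silent worker stays away from $w^*$.

**Lemma 7.** *With probability at least $0.8$, every silent worker $i$ has $\operatorname{dist}(w^*,V_i)\ge3r$.*

*Proof.* Condition on a value of $(b_t,z_t)_{t\le T}$ for which the least singular value of $Z$ is at least $1/2$. The pseudoinverse then satisfies $Z^+Z=I$ and $\|Z^+\|\le2$.

Write $Z^+b_t=(\ell_t,M_t)\in\mathbb R\times\mathbb R^T$, and let $M$ have columns $M_t$. With $\eta=2G\sqrt n/\sigma$, we have $|\ell_t|\le\eta$ and $\|M_t\|\le\eta$.

By (P3), Lemma 6 applies to $M$ and each $E_i$. By (8), the probability that its conclusion fails for some silent worker is at most
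$$
nT\exp\Big(-\frac{p\sigma^2}{512\,nG^2}\Big)\le0.1 .
$$

Suppose that it holds for all of them. Any $y\in V_i$ has the form $\sum_ta_ty_t$ with $a$ vanishing on $E_i$, and
$$
Z^+(y-w^*)=\big(\langle\ell,a\rangle-R,\ a+Ma\big).
$$
Consequently,
$$
2\|y-w^*\|\ge\max\Big\{R-\eta\|a\|_1,\ \frac16\sqrt{\frac pT}\,\|a\|_1\Big\}.
$$
Use the first entry if $\|a\|_1\le R/(2\eta)$, and the second otherwise. This gives
$$
\|y-w^*\|\ge\min\Big\{\frac R4,\ \frac{R\delta}{48G}\Big\}=\min\Big\{\frac{\Delta}{8G},\ \frac{\Delta\delta}{96G^2}\Big\}\ge\frac{3G}L,
$$
where the last inequality follows from (8). $\blacksquare$

The informed workers might also encode information about $Q$ in the numerical values of the messages. The next lemma shows that this cannot move a silent worker far from its span.

**Lemma 8.** *Fix $\bar R<\infty$. Let $\mathcal B$ be the event that, in the muted run, some silent worker $i$ makes a query $x$ with $\|x\|\le\bar R$ and $\operatorname{dist}(Q^\top x,V_i)>r$. Then $\Pr(\mathcal B)\to0$ as $d\to\infty$.*

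*Proof.* By (P1), each query of a silent worker $i$ is a function of $\Omega$ and $(Qy_t)_{t\notin E_i}$. So $\mathcal B$ is determined by $(\Omega,Q,y_1,\dots,y_T)$.

Let $P$ be the law of this tuple. Let $P_0$ be the law under which $(\Omega,Q)$ has the same distribution, while the $y_t$ are i.i.d. $\mathcal N(0,I_m/m)$ and independent of $(\Omega,Q)$.

By (P2), the law under $P$ of $y_t$ given $(\Omega,Q,y_1,\dots,y_{t-1})$ is a mixture of Gaussians $\mathcal N(b,I_m/m)$ with $\|b\|^2\le nG^2/\sigma^2$. Convexity and the chain rule for relative entropy give
$$
\mathrm{KL}(P\,\|\,P_0)\le\frac{mTnG^2}{2\sigma^2}.
$$
This bound does not depend on $d$.

Under $P_0$, condition on $\Omega$, all the $y_t$, and the restriction of $Q$ to $V_i$. This fixes every query $x$ of worker $i$. For a unit vector $u\in V_i^\perp$, the vector $Qu$ is uniform on the unit sphere of $(QV_i)^\perp$, a space of dimension at least $d-T$. Summing over an orthonormal basis of $V_i^\perp$ shows that the conditional mean of $\operatorname{dist}(Q^\top x,V_i)^2$ is at most $m\|x\|^2/(d-T)$.

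Markov's inequality and a union bound over the queries give
$$
P_0(\mathcal B)\le\pi_d:=\frac{nTm\bar R^2}{r^2(d-T)} .
$$
When $\pi_d<1$, data processing applied to the indicator of $\mathcal B$ gives
$$
P(\mathcal B)\le\frac{\mathrm{KL}(P\,\|\,P_0)+\log2}{\log(1/\pi_d)},
$$
which tends to zero. $\blacksquare$

**Proof of Theorem 3.** Put $\bar R=K\sqrt{10(nT+1)}$. For sufficiently large $d$, consider the following four events.

1. In the real run, all queries and the output have norm at most $\bar R$. By Markov's inequality, this fails with probability at most $0.1$.
2. The conclusion of Lemma 7 holds. This fails with probability at most $0.2$.
3. The event $\mathcal B$ does not occur. By Lemma 8, this fails with probability at most $0.1$.
4. The output $\hat x'$ of the muted run satisfies $\|\hat x'\|>\bar R$ or $|\langle v,\hat x'\rangle|\le r/2$. Given $Q$ and the muted run, $v$ is uniform on the unit sphere of a space of dimension $d-m$. So this fails with probability at most $4\bar R^2/(r^2(d-m))\le0.1$.

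With probability at least $1/2$, all four hold. In that case the two runs coincide, by induction on the round.

Indeed, suppose that they agree before round $t$. Their queries in round $t$ then agree, and have norm at most $\bar R$ by event 1. By events 2 and 3, every silent worker's query satisfies $\|Q^\top x-w^*\|\ge3r-r=2r$. Its true gradient is therefore zero, and the runs agree in round $t$.

Hence $\hat x=\hat x'$. Events 1 and 4 give $|\langle v,\hat x\rangle|\le r/2$. By (9),
$$
\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{c_0^2G^2}{200}.
$$
This expectation includes the random frame, so some fixed frame satisfies the same inequality. $\blacksquare$

For the convex statement in Section 5, make the prescribed worker silent and replace $\Psi$ by zero. The real run is then the muted run. Treat that worker's output as one more query in Lemma 8. On events 1–3 we have $\|Q^\top\hat x-w^*\|\ge2r$, and so $\|\nabla f(\hat x)\|\ge G/(2\sqrt2)$.

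### C.3 Proof of Corollary 4

Under (2), the minimum in Theorem 3 equals $\mathcal R_T$.

For the upper bound, $p\zeta^2\le\sigma^2$ gives $\nu^2\le2\sigma^2/n$. Put $a=n\mathcal R_T/\sigma^2$ and $b=\mathcal R_T/(pL\Delta)$. Both are at most $1$ by (2). From the definition of $\mathcal R_T$,
$$
\sigma\sqrt{\frac{L\Delta}{nT}}=\sqrt b\,\mathcal R_T,\qquad L\Delta\sqrt{\frac pT}=\sqrt a\,\mathcal R_T,\qquad\frac{L\Delta}T=ab\,\mathcal R_T .
$$
So every term in Corollary 2 is $O(\mathcal R_T)$. $\blacksquare$

## D Properties of the Lossy Average

**Lemma 9.** *If the workers submit fixed vectors $u^{(1)},\dots,u^{(n)}$, the servers' result $\tilde u$ satisfies*
$$
\mathbb E\tilde u=(1-p^n)\bar u,\qquad \mathbb E\|\tilde u\|^2\le\|\bar u\|^2+\frac{8p}n\mathcal V(u).
$$

*Proof.* It suffices to treat one block. The number $k$ of arriving messages has law $\mathrm{Bin}(n,1-p)$. Given $k\ge1$, the senders form a uniform $k$-subset. Their average has mean $\bar u$ and variance $\frac{n-k}{k(n-1)}\mathcal V(u)$.

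The identity $\binom nk\frac{n-k}{k+1}=\binom n{k+1}$ gives
$$
\mathbb E\Big[\frac{n-k}k;\,k\ge1\Big]\le2\,\mathbb E\frac{n-k}{k+1}\le\frac{2p}{1-p}\le4p .
$$
Finally, $1/(n-1)\le2/n$. $\blacksquare$

### D.1 Proof of Proposition 5

Let $\hat g_t^{(i)}$ be the direction used by worker $i$. Given the stochastic gradients, Lemma 9 and Jensen's inequality give
$$
\mathbb E\hat g_t^{(i)}=\rho\bar g_t+(1-\rho)g_t^{(i)},\qquad \sum_i\mathbb E\|\hat g_t^{(i)}\|^2\le\sum_i\|g_t^{(i)}\|^2 .
$$
Put $U_t=\frac1n\sum_if_i(x_t^{(i)})$ and $Y_t=\frac1n\sum_i\|\nabla f_i(x_t^{(i)})\|^2$. By smoothness, $1-\rho\ge p$ and $\gamma\le p/L$,
$$
\mathbb E_tU_{t+1}\le U_t-\gamma\rho\|h_t\|^2-\gamma(1-\rho)Y_t+\frac{L\gamma^2}2(Y_t+\sigma^2)\le U_t-\frac{p\gamma}2Y_t+\frac{L\gamma^2\sigma^2}2 .
$$
Summing over $t$ proves the claim. $\blacksquare$

### D.2 Model averaging with separate servers

Yu et al. (2018) compute their constants for servers hosted by the workers. For completeness, we check that their argument applies to the network of Section 3.

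In RPS, worker $i$ submits $u^{(i)}=x_t^{(i)}-\gamma g_t^{(i)}$. On each block it adopts a received nonempty average, and otherwise keeps its own block. Consider one block, and translate so that $\bar u=0$.

The variance factor in the proof of Lemma 9 equals $1$ for $k=1$ and is at most $1/2$ for $k\ge2$. Since $\Pr(k\ge2)\ge1/4$,
$$
\mathbb E\mathcal V(x_{t+1})\le(1-\rho)\mathcal V(u)+(1-p)\,\mathbb E\|\tilde u\|^2\le\Big(1-\frac{1-p}2\Pr(k\ge2)\Big)\mathcal V(u)\le\frac{15}{16}\mathcal V(u).
$$
The new average is zero if $k=0$. Otherwise it equals $\bar B\tilde u-\frac1n\sum_i(B^{(i)}-1+p)u^{(i)}$. So it has mean zero and second moment at most $\frac{18p}n\mathcal V(u)$.

Now sum over the blocks and use $\mathcal V(u)\le\frac{31}{30}\mathcal V(x_t)+31\gamma^2\mathcal V(g_t)$. If $L\gamma$ is below a small universal constant, (3) and induction show that $\mathbb E\mathcal V(x_t)$ and $\mathbb E\mathcal V(u)$ are $O(\gamma^2(\sigma^2+\zeta^2))$, uniformly in $t$. The descent calculation of Section B then gives
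$$
\frac1{nT}\sum_{t,i}\mathbb E\|\nabla f(x_t^{(i)})\|^2\lesssim\frac\Delta{\gamma T}+L\gamma\nu^2+L^2\gamma^2(\sigma^2+\zeta^2).
$$
For large $T$, the choice $\gamma=\sqrt{\Delta/(L\nu^2T)}$ gives the rate $O(\nu\sqrt{L\Delta/T})$ used in Section 5.
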